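# Isolating Random Link Failures from a Single Agent in Agreement Networks with a Well-Connected Regular Backbone

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This work asks when one agent of an unweighted network under the agreement protocol can tell exactly which links have failed. The network has a large number $n$ of agents and contains a spanning $d$-regular subdigraph, called a backbone, with $d\geqslant(\ln n)^{32}$ and vertex connectivity at least $d^{31/32}$. It is otherwise arbitrary. The directed backbone links fail independently, with probabilities between $d^{-1/32}$ and $1-d^{-1/32}$, and the other links fail in any manner independent of these. It is proved that, with probability at least $1-\exp(-d^{1/32})$, the surviving network is observable from every single agent. The exact response of any agent to a known generic initial state then distinguishes the surviving digraph from all other digraphs. The result follows from a theorem on random matrices: if the random backbone Laplacian is added to any fixed matrix, then with high probability a given nonzero linear output vanishes on no nonconstant eigenvector. Examples show that the degree must be at least logarithmic and that high connectivity alone is not sufficient.

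# I. INTRODUCTION

Under the agreement protocol, each agent of a network steers its state toward the states it receives from its neighbors. A lost link alters the dynamics, and the alteration propagates to distant agents. One may therefore hope to monitor the whole network from one place. This involves two tasks: detecting that some links have failed, and isolating them, that is, determining which links they are.

Rahimian, Ajorlou and Aghdam [1] express both tasks in terms of digraphs that are distinguishable from an observing agent. They prove that a difference in the lengths or numbers of shortest paths to the observer is sufficient, derive conditions for detecting multiple failures, and leave isolation for future work. The isolation of a single failed link is treated in [2, 3]. Much more can be said when the link weights are generic [4, 5]. Genericity is not available in the model of [1], where every link has weight one and cancellations do occur. In the complete digraph, for instance, at least $n-1$ observers are needed merely to detect all failures (Example 1).

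It is natural to ask whether the failures themselves, when they are random, destroy these cancellations. The closest results concern random subgraphs of the complete graph. O'Rourke and Touri [6] prove Godsil's conjecture on controllable graphs and raise the question for Laplacians. Luh and O'Rourke [7] show that the adjacency matrix of a dense Erdős–Rényi digraph is controllable from a given vertex with high probability. For dense undirected Erdős–Rényi graphs, the Laplacian has simple spectrum and its eigenvectors have at most one zero entry, with high probability [8]. Discrete randomness on a prescribed sparse pattern is less well understood. For Bernoulli band matrices, Han [9] proves invertibility at bandwidth $n^{\alpha}$ with $\alpha>2/3$. Observability asks for more, since all eigenvalues must be treated together and a single zero entry of an eigenvector must be excluded.

This paper answers the question for every large network that contains a spanning $d$-regular subdigraph with $d\geqslant(\ln n)^{32}$ and vertex connectivity at least $d^{31/32}$. If the directed links of this subdigraph fail independently, with probabilities at least $d^{-1/32}$ away from $0$ and $1$, then with high probability any one agent can isolate all failures from exact measurements. No expansion, symmetry or diameter bound is assumed. Rings, connected Cayley graphs and random geometric networks of sufficiently large polylogarithmic degree are all covered. The proof builds on the method of Kahn, Komlós and Szemerédi [10], in which rows of a random matrix are exchanged for sparser random vectors. The new ingredient is a localization of this method: a hidden eigenvector is shown to single out a nearly closed part of the network, and such parts are few enough to be enumerated.

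Section II fixes the notation and establishes the required properties of backbones. Section III states and proves the random matrix theorem. Section IV applies it to link failures and examines the hypotheses, and Section V concludes the paper.

# II. PRELIMINARIES AND NOTATION

The vertex set is $\mathcal V=\{1,\dots,n\}$. States and eigenvectors are column vectors, and such a vector is *constant* if it is a multiple of the all-ones vector $\mathbf 1$. The space of complex row vectors is denoted by $\mathbb C^{\mathcal V}$ and its standard basis by $\mathbf e_1,\dots,\mathbf e_n$. For $\mathcal X\subseteq\mathcal V$, the span of $\{\mathbf e_i: i\in\mathcal X\}$ is $\mathbb C^{\mathcal X}$. The letters $F$ and $W$ denote subspaces of $\mathbb C^{\mathcal V}$. Throughout, $n$ exceeds a sufficiently large absolute constant $n_0$, and the constants implied by $O(\cdot)$ are absolute.

## 2.1. Directed Graphs and Backbones

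Digraphs have no loops or parallel edges. An edge, or link, $(j,i)$ carries information from $j$ to $i$. The in-degree Laplacian of $\mathcal G=(\mathcal V,\mathcal E)$ is

$$\mathcal L(\mathcal G)=\sum_{(j,i)\in\mathcal E}\mathbf e_i^T(\mathbf e_i-\mathbf e_j).$$

**Definition 1** *A digraph $\mathcal B$ on $\mathcal V$ is a* backbone *of degree $d$ if all of its in-degrees and out-degrees equal $d$, where $d\geqslant(\ln n)^{32}$, and it remains strongly connected after the removal of any set of fewer than $d^{31/32}$ vertices.*

Given a backbone, set

$$\omega=d^{1/32}\geqslant\ln n,\qquad \kappa=\omega^{31}.$$

Let $\mathcal N_i$ consist of $i$ and its $d$ in-neighbors in $\mathcal B$. Every vertex lies in exactly $d+1$ of the sets $\mathcal N_i$. For $\mathcal Q,\mathcal Y\subseteq\mathcal V$, a pair $(i,j)$ with $j\in\mathcal N_i$ is *crossing* if exactly one of the statements $i\in\mathcal Q$ and $j\in\mathcal Y$ holds. The number of crossing pairs is $\operatorname{cut}(\mathcal Q,\mathcal Y)$.

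The next lemma uses the following theorem of Karger and Stein [11]. If an undirected graph on $N$ vertices has minimum cut at least $\kappa>0$, and $a$ is a positive integer, then it has at most $N^{2a}$ cuts of size at most $a\kappa$.

**Lemma 1** *A backbone has the following properties.*

*(a) If $\mathcal K\subsetneq\mathcal V$ and $|\mathcal K|\geqslant\kappa$, then at least $\kappa$ vertices $i\in\mathcal K$ satisfy $\mathcal N_i\not\subseteq\mathcal K$.*

*(b) For every positive integer $a$, at most $n^{3a}$ pairs $(\mathcal Q,\mathcal Y)$ satisfy $\operatorname{cut}(\mathcal Q,\mathcal Y)\leqslant a\kappa$.*

**Proof:** If (a) failed, removing the vertices in question would leave a nonempty part of $\mathcal K$ that receives no edge from $\mathcal V\setminus\mathcal K$.

For (b), suppose that $\operatorname{cut}(\mathcal Q,\mathcal Y)<\kappa$, and remove the vertex $i$ of every crossing pair $(i,j)$. The remaining digraph is strongly connected. Its vertices satisfy $i\in\mathcal Q\Leftrightarrow i\in\mathcal Y$, and its edges $(j,i)$ satisfy $i\in\mathcal Q\Leftrightarrow j\in\mathcal Y$. After complementing both sets if necessary, no remaining vertex is in $\mathcal Q$. Every $j$ lies in $\mathcal N_i$ for some remaining $i$, since $d+1>\kappa$. Hence $\mathcal Y=\varnothing$, and then $(d+1)|\mathcal Q|<\kappa$ gives $\mathcal Q=\varnothing$.

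The bipartite graph of the relation $j\in\mathcal N_i$ therefore has minimum cut at least $\kappa$. It has $2n$ vertices, so the number of pairs is at most $2(2n)^{2a}+2\leqslant n^{3a}$. ∎

The *local codimension* of $F$ at $i$ is

$$\delta_i(F)=d+1-\dim\left(F\cap\mathbb C^{\mathcal N_i}\right).$$

Regularity turns small local codimensions into a bound on the dimension of $F$.

**Lemma 2** *Let $\mathcal Q\subseteq\mathcal V$ and $\Delta=\sum_{i\in\mathcal Q}\delta_i(F)$. Then $\dim F\geqslant|\mathcal Q|-\Delta/d$, and some $\mathcal Y\subseteq\mathcal V$ satisfies*

$$\operatorname{cut}(\mathcal Q,\mathcal Y)\leqslant2\Delta+(d+1)(\dim F-|\mathcal Q|).$$

**Proof:** Let $\mathcal Y$ be the set of positions at which some vector of $F$ has its last nonzero entry. Gaussian elimination gives $|\mathcal Y|=\dim F$. The same fact for $F\cap\mathbb C^{\mathcal N_i}$ gives $|\mathcal N_i\setminus\mathcal Y|\leqslant\delta_i(F)$. Let $u$ and $v$ be the numbers of crossing pairs with $i\in\mathcal Q$ and $i\notin\mathcal Q$, respectively. Then $u\leqslant\Delta$. Counting the pairs with $i\in\mathcal Q$ and $j\in\mathcal Y$ in two ways gives

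$$(d+1)|\mathcal Q|-u=(d+1)|\mathcal Y|-v.$$

Both claims follow. ∎

## 2.2. The Agreement Protocol and Distinguishable Digraphs

The agreement protocol on $\mathcal G$ is $\dot{\mathbf x}=-\mathcal L(\mathcal G)\mathbf x$, and the response of agent $o$ is $x_o(t)=\mathbf e_oe^{-\mathcal L(\mathcal G)t}\mathbf x(0)$. The following notions are from [1].

**Definition 2** *Two digraphs on $\mathcal V$ are* distinguishable *from agent $o$ if some common initial state produces different responses of $o$ in them. A set of links of $\mathcal G$ is* jointly detectable *from $o$ if $\mathcal G$ and the digraph obtained by removing these links are distinguishable from $o$.*

The *unobservable subspace* of $\mathcal G$ at $o$ consists of the vectors $\mathbf z$ with $\mathbf e_o\mathcal L(\mathcal G)^k\mathbf z=0$ for all $k\geqslant0$. It is the largest invariant subspace on which the $o$-th entry vanishes. The digraph is *observable* from $o$ if this subspace is zero or, equivalently, if no eigenvector of $\mathcal L(\mathcal G)$ vanishes at $o$.

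**Lemma 3** *The digraphs $\mathcal G$ and $\mathcal G'$ fail to be distinguishable from $o$ if and only if every column of $\mathcal L(\mathcal G')-\mathcal L(\mathcal G)$ lies in the unobservable subspace of $\mathcal G$ at $o$. In particular, if $\mathcal G$ is observable from $o$, then $o$ distinguishes it from every other digraph on $\mathcal V$.*

**Proof:** Write $L$ and $L'$ for the two Laplacians. The responses agree for all initial states exactly when $\mathbf e_oL'^k=\mathbf e_oL^k$ for all $k$. By induction on $k$, this is equivalent to $\mathbf e_oL^k(L'-L)=0$ for all $k$. ∎

**Example 1** *Remove the links $(a,b)$ and $(b,a)$ from the complete digraph. Each column of the Laplacian changes by a multiple of the eigenvector $(\mathbf e_a-\mathbf e_b)^T$. By Lemma 3, no agent other than $a$ and $b$ detects this failure.*

# III. EIGENVECTORS UNDER RANDOM LINK FAILURES

## 3.1. The Main Theorem

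**Theorem 1** *Let $n\geqslant n_0$, let $\mathcal B$ be a backbone of degree $d$, and let $\omega=d^{1/32}$. For the edges $(j,i)$ of $\mathcal B$, let $\xi_{ji}$ be independent $\{0,1\}$-valued random variables with means in $[1/\omega,1-1/\omega]$. Fix any complex $n\times n$ matrix $M_0$ and any nonzero row vector $\mathbf c$, and set*

$$M=M_0+\sum_{(j,i)}\xi_{ji}\,\mathbf e_i^T(\mathbf e_i-\mathbf e_j).$$

*The probability that $M$ has a nonconstant eigenvector $\mathbf x$ with $\mathbf c\mathbf x=0$ is at most $e^{-10\omega}$.*

The proof occupies the rest of this section. It works with the space of linear equations that an eigenvector satisfies, so multiple eigenvalues need no separate treatment. The following parameters are used:

$$k_0=\omega^{20},\qquad\gamma=e^{-20\omega},\qquad\varepsilon=\omega^{-4},\qquad\beta=51\,\omega^{-8},\qquad T=\lfloor3\omega^5\rfloor.$$

Given a subspace $W$, write $i\equiv j$ if $\mathbf e_i-\mathbf e_j\in W$. This is an equivalence relation, and $W$ is called *separating* if it has at least two classes. A separating subspace is proper. Let $k_i$ be the number of $j\in\mathcal N_i$ with $j\not\equiv i$. The vertex $i$ is *flat* if $k_i=0$, *light* if $0<k_i\leqslant k_0$, and *heavy* if $k_i>k_0$. The set of flat vertices is denoted by $\mathcal Z$. Define

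$$\rho_i=\rho_i(W)=\max_{\mathbf v}\,\mathbb P\Big(\sum_{j\in\mathcal N_i\setminus\{i\}}\xi_{ji}(\mathbf e_i-\mathbf e_j)\in\mathbf v+W\Big).$$

Then $\rho_i=1$ for flat $i$. For any other $i$, conditioning on all variables except one $\xi_{ji}$ with $j\not\equiv i$ gives

$$\rho_i\leqslant1-1/\omega.\tag{1}$$

Let $\mathbf r_i(s)$ be the $i$-th row of $M-sI$. Different rows are independent, and for fixed $\lambda$ and $W$,

$$\mathbb P(\mathbf r_i(\lambda)\in W)\leqslant\rho_i(W).\tag{2}$$

Let $D_i(s)$ be the determinant of $M-sI$ with its $i$-th row replaced by $\mathbf c$. This polynomial does not depend on the $i$-th row of $M$. When $M$ is a Laplacian and $\mathbf c=\mathbf e_o$, these are, up to signs, the minors studied in [1, Lemma 1]. Finally, fix a number $\lambda_0$ that is not a row sum of $M_0$.

**Definition 3** *Let $\mathcal J\subseteq\mathcal V$ with $|\mathcal J|\geqslant n-1$. A pair $(\lambda,W)$ is a $\mathcal J$-*witness *if $W=\operatorname{span}\{\mathbf c,\mathbf r_i(\lambda):i\in\mathcal J\}$, the subspace $W$ is separating, and one of the following holds:*

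*(i) $|\mathcal J|=n-1$ and $\lambda=\lambda_0$;*

*(ii) $\mathcal J=\mathcal V$ and none of $D_1,\dots,D_n$ is the zero polynomial.*

The event in Theorem 1 implies that a witness exists. Indeed, suppose first that some $D_i$ is zero. Then $\mathbf c$ and the rows $\mathbf r_k(\lambda_0)$ with $k\ne i$ span a proper subspace. This subspace contains a vector with nonzero sum, so it cannot also contain all differences $\mathbf e_a-\mathbf e_b$. This gives a witness of type (i). If no $D_i$ is zero, then a nonconstant eigenvector annihilated by $\mathbf c$ gives a witness of type (ii).

From now on one of the $n+1$ sets $\mathcal J$ is fixed, and "witness" refers to it. Proposition 1 shows that the subspace of a witness is very likely to have a particular structure. Proposition 2 shows that a witness with this structure is very unlikely.

## 3.2. Sparse Test Vectors

Let $g=\lceil2\omega^6\rceil$ and $\vartheta=1/(4\omega g^2)$, so that $\vartheta k_0\geqslant\omega^7/20$. A *test vector at $i$* is

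$$\boldsymbol\eta_i=\sum_{j\in\mathcal N_i\setminus\{i\}}\zeta_j(\mathbf e_i-\mathbf e_j),$$

where the $\zeta_j$ are independent, take each of the values $\pm1$ with probability $\vartheta/2$, and vanish otherwise. Test vectors are always independent of $M$.

The next lemma is a version of the comparison used in [10], which rests on the Fourier method of Halász [12]; see also [13, Chapter 7]. A proof is included to fix the parameters.

**Lemma 4** *Suppose that $i$ is heavy for $W$, that $\rho_i(W)\geqslant\gamma^T$, and that $\delta_i(F)>k_0$. Then*

$$\mathbb P(\boldsymbol\eta_i\in W\setminus F)\geqslant\omega^6\rho_i(W).$$

*In particular, taking $F=\{0\}$ shows that $\omega^6\rho_i(W)\leqslant1$.*

**Proof:** The images of the vectors $\mathbf e_i-\mathbf e_j$ in $\mathbb C^{\mathcal V}/W$ generate a free abelian group. Choose a homomorphism from this group to $\mathbb Z$ that vanishes on none of their nonzero $\{0,\pm1\}$-combinations. Let $z_j$ be the resulting integers, of which exactly $k_i$ are nonzero. Put $f(y)=\sum_j\sin^2(\pi z_jy)$ for $y\in\mathbb R/\mathbb Z$.

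A Bernoulli variable with mean $p$ has a characteristic function of modulus $(1-4p(1-p)\sin^2\pi y)^{1/2}$, and here $2p(1-p)\geqslant1/\omega$. The characteristic function of $\zeta_j$ is $1-2\vartheta\sin^2\pi y\geqslant\exp(-4\vartheta\sin^2\pi y)$. Let $\mu(u)$ be the Lebesgue measure of $\{f\leqslant\omega u\}$. Fourier inversion gives

$$\rho_i\leqslant\int e^{-f/\omega}=\int_0^\infty e^{-u}\mu(u)\,du,\qquad
\mathbb P(\boldsymbol\eta_i\in W)\geqslant\int e^{-4\vartheta f}=\int_0^\infty e^{-u}\mu(g^2u)\,du.$$

Since $\sqrt f$ is subadditive, the $g$-fold sumset of $\{f\leqslant\omega u\}$ lies in $\{f\leqslant\omega g^2u\}$. For $u<2\vartheta k_i$ the latter set has measure less than one, because the mean of $f$ is $k_i/2$. By the Raikov–Macbeath inequality [14], the sumset of two nonempty compact subsets of the circle, of measures $\mu_1$ and $\mu_2$, has measure at least $\min(1,\mu_1+\mu_2)$. Thus $g\mu(u)\leqslant\mu(g^2u)$ for these $u$, and

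$$\mathbb P(\boldsymbol\eta_i\in W)\geqslant g\rho_i-ge^{-2\vartheta k_0}.$$

The coefficient vectors $(\zeta_j)$ with $\boldsymbol\eta_i\in F$ lie in a subspace of codimension more than $k_0-1$. On that subspace, more than $k_0-1$ coordinates are determined by the others. As in Odlyzko's argument [15], it follows that $\mathbb P(\boldsymbol\eta_i\in F)\leqslant(1-\vartheta)^{k_0-1}$. Both error terms are negligible compared with $\rho_i\geqslant e^{-60\omega^6}$, and the lemma follows. ∎

## 3.3. Exchanging One Row

For a subspace $W$ and an integer $\ell\geqslant1$, let

$$\mathcal Q_\ell=\{i:\rho_i(W)\geqslant\gamma^\ell\},\qquad m_\ell=|\mathcal Q_\ell\setminus\mathcal Z|.$$

These sets increase with $\ell$ and contain $\mathcal Z$. The following property depends only on $W$, and not on the outcome of $M$.

**Definition 4** *A separating subspace $W$ is* structured *if $\mathcal Q_1\neq\varnothing$ and, for each $1\leqslant\ell\leqslant T$, there is a subspace $F_\ell$ such that:*

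*(a) $\dim F_\ell\leqslant|\mathcal Q_{\ell+1}|+1$;*

*(b) $\mathbf e_a-\mathbf e_b\in F_\ell$ whenever $a\equiv b$;*

*(c) $\delta_i(F_\ell)\leqslant k_0$ for every heavy $i\in\mathcal Q_\ell$.*

**Proposition 1** *The probability that there is a witness $(\lambda,W)$ with $W$ not structured is at most $2n^4\gamma$.*

**Proof:** For a fixed row vector $\mathbf v$ and $\tau>0$, let $E(\mathbf v,\tau)$ be the event that there are a witness $(\lambda,W)$ and an index $i\in\mathcal J$ with $\rho_i(W)<\tau$ and

$$W=\operatorname{span}\{\mathbf v,\mathbf c,\mathbf r_k(\lambda):k\in\mathcal J\setminus\{i\}\}.\tag{3}$$

Fix $i$ and condition on the other rows. In case (i) of Definition 3, $\lambda=\lambda_0$. In case (ii), $\lambda$ must be a root of the nonzero polynomial $D_i$, which is already determined. By (3), at most $n$ pairs $(\lambda,W)$ are possible. Each requires $\mathbf r_i(\lambda)\in W$. Applying (2) and summing over $i$ gives

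$$\mathbb P(E(\mathbf v,\tau))\leqslant n^2\tau.\tag{4}$$

For a witness, define

$$F_\ell=\operatorname{span}\{\mathbf c,\mathbf r_k(\lambda):k\in\mathcal J\cap\mathcal Q_{\ell+1}\}.$$

This satisfies (a). If $\mathbf v\in W\setminus F_\ell$, then an expression of $\mathbf v$ in terms of $\mathbf c$ and the rows involves a row outside $\mathcal Q_{\ell+1}$. That row can be exchanged for $\mathbf v$, so $E(\mathbf v,\gamma^{\ell+1})$ occurs. A failure of (b) therefore implies $E(\mathbf e_a-\mathbf e_b,\gamma)$ for some $a\ne b$.

The vector $\mathbf c\neq0$ and at least $n-1$ rows lie in the proper subspace $W$, so one of the rows is redundant. Hence $\mathcal Q_1=\varnothing$ implies $E(0,\gamma)$. By (4), the events considered so far have total probability at most $n^4\gamma$.

Finally, fix $i$ and $\ell$, and let $P$ be the probability that (c) fails at $(i,\ell)$ for some witness. For each such outcome of $M$, Lemma 4 shows that $\boldsymbol\eta_i\in W\setminus F_\ell$ with probability at least $\gamma^\ell$. When this happens, $E(\boldsymbol\eta_i,\gamma^{\ell+1})$ occurs. Since $\boldsymbol\eta_i$ is independent of $M$, (4) gives $\gamma^\ell P\leqslant n^2\gamma^{\ell+1}$. Summing over the $nT\leqslant n^2$ pairs $(i,\ell)$ completes the proof. ∎

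## 3.4. Short Descriptions of Structured Subspaces

Let $W$ be structured. Call a class *large* if it has at least $\kappa$ vertices. Let $q$ be the number of large classes and $\mathcal A$ their union. All flat and light vertices lie in $\mathcal A$. By Lemma 1(a), each large class has at least $\kappa$ vertices that are not flat. Properties (a) and (b) of $F_1$ then give

$$|\mathcal Z|+q(\kappa-1)\leqslant|\mathcal A|-q\leqslant|\mathcal Z|+m_2+1.$$

If $q=0$, then all vertices are heavy, and property (c) at a vertex of $\mathcal Q_1$ gives $m_2\geqslant d-k_0$. In either case $m_2\geqslant\max(1,q)\,\kappa/2$.

Since $(1+\varepsilon)^{T-1}>e^\omega\geqslant n$, there is a least $\ell\in\{2,\dots,T\}$ with

$$m_{\ell+1}\leqslant(1+\varepsilon)m_\ell.\tag{5}$$

For this $\ell$, put $\mathcal Q=\mathcal Q_\ell$, and call $m=m_\ell$ the *size* of $W$. Then

$$m\geqslant\kappa/2,\qquad q\leqslant2m/\kappa,\qquad|\mathcal A\setminus\mathcal Z|\leqslant2m.\tag{6}$$

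Let $\mathcal Q^1$ be the set of heavy vertices in $\mathcal Q$, and let $\mathcal Q^0=\mathcal Q\setminus\mathcal Q^1$.

The size may be far smaller than $n$ and than $|\mathcal Z|$. The point of the next lemma is that its count depends on $m$ and not on these larger numbers. The use of random samples to approximate sets follows the idea of Sapozhenko's container method [16].

**Lemma 5** *For each $m\geqslant\kappa/2$ there is a family of $e^{O(m/\omega^2)}$ triples $(\mathcal Q,\mathcal C,F_0)$, with $|\mathcal C|=O(\omega^4m)$, that has the following property. For every structured $W$ of size $m$, some triple has the set $\mathcal Q$ of $W$ as its first member and satisfies:*

*(a) $\mathcal Q^1\subseteq\mathcal C$ and $F_0\subseteq W$;*

*(b) if $F\supseteq F_0$ and $\delta_i(F)\leqslant k_0$ at $l$ distinct vertices $i\in\mathcal Q^1$, where $l\geqslant0$, then $\dim F\geqslant|\mathcal Q^0|+l-\beta m$.*

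**Proof:** *Step 1: the set $\mathcal Q$.* Let $F=F_\ell+\mathbb C^{\mathcal A}$. This space is obtained from $F_\ell$ by adding one coordinate vector from each large class, so $\dim F\leqslant|\mathcal Q|+\varepsilon m+1+q$. Its local codimension is zero at flat vertices and at most $k_0$ at the other $m$ vertices of $\mathcal Q$. By Lemma 2 and (6), some $\mathcal Y$ satisfies

$$\operatorname{cut}(\mathcal Q,\mathcal Y)\leqslant2k_0m+(d+1)(\varepsilon m+4m/\kappa)\leqslant2\kappa m/\omega^3.$$

Lemma 1(b) leaves $e^{O(m/\omega^2)}$ possibilities for $\mathcal Q$.

*Step 2: sampling.* For $i\in\mathcal Q^0$, let $\mathcal N_i^*=\{j\in\mathcal N_i:j\equiv i\}$. This is a subset of $\mathcal A$ with at least $\kappa$ elements. Let $R=\lceil\log_2n\rceil$ and $\theta=\omega^{-24}$. Take independent random sets $\mathcal S_0,\dots,\mathcal S_R$, each containing every vertex independently with probability $\theta$, and put

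$$\mathcal A'=\bigcup_{i\in\mathcal S_0\cap\mathcal Q^0}\mathcal N_i^*.$$

For $j\in\mathcal A$, let $a_j\leqslant d+1$ be the number of $i\in\mathcal Q^0$ with $j\in\mathcal N_i^*$. Then $\mathbb P(j\notin\mathcal A')\leqslant e^{-\theta a_j}$. By (6),

$$\sum_{j\in\mathcal A}a_j\geqslant(d+1)|\mathcal Z|\geqslant(d+1)(|\mathcal A|-2m),$$

so at most $4m$ vertices of $\mathcal A$ have $a_j<d/2$. Using $ae^{-\theta a}\leqslant1/\theta$ and $\theta d=\omega^8$, one obtains $\mathbb E|\mathcal A\setminus\mathcal A'|\leqslant5m$ and

$$\mathbb E\sum_{i\in\mathcal Q^0}|\mathcal N_i\setminus\mathcal A'|\leqslant k_0m+\sum_{j\in\mathcal A}a_je^{-\theta a_j}\leqslant5m/\theta.$$

By Markov's inequality, the following three bounds hold together with probability at least $0.7$:

$$|\mathcal A\setminus\mathcal A'|\leqslant50m,\qquad\sum_{i\in\mathcal Q^0}|\mathcal N_i\setminus\mathcal A'|\leqslant50\,\omega^{24}m,\tag{7}$$

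$$\sum_{r=0}^R|\mathcal S_r\cap(\mathcal Q\setminus\mathcal Z)|\leqslant10(R+1)\theta m.\tag{8}$$

*Step 3: merging.* Let $\Pi_r$ be the finest partition of $\mathcal A'$ in which each set $\mathcal N_i^*\cap\mathcal A'$ with $i\in\mathcal Q^0\cap(\mathcal S_0\cup\dots\cup\mathcal S_r)$ lies within one block. Every block lies in one class and has at least $\kappa$ vertices.

Condition on a set $\mathcal S_0$ for which (7) holds. Call $i\in\mathcal A'$ *spoiled* if it is not flat or if $\mathcal N_i\not\subseteq\mathcal A'$. By (6) and (7), at most $51\,\omega^{24}m$ vertices are spoiled. Hence at most $b=102\,m/\omega^7$ blocks of $\Pi_{r-1}$ contain $\kappa/2$ or more spoiled vertices.

By Lemma 1(a), any other block $\mathcal K$ contains at least $\kappa/2$ flat vertices $i$ with $\mathcal N_i\subseteq\mathcal A'$ and $\mathcal N_i\not\subseteq\mathcal K$. If $\mathcal S_r$ contains one of them, then $\mathcal K$ merges with another block. This fails with conditional probability at most $e^{-\theta\kappa/2}=e^{-\omega^7/2}$. Thus, except with probability $nRe^{-\omega^7/2}$, one has $|\Pi_r|\leqslant(|\Pi_{r-1}|+b)/2$ for all $r$, and therefore

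$$|\Pi_R|\leqslant b+1.\tag{9}$$

*Step 4: counting.* The bounds (7)–(9) hold together with probability at least $1/2$. They depend on $W$ only through $\mathcal Q$ and the relation $\equiv$, which have at most $(2n)^n$ joint values. Since $2^{-n^2}(2n)^n<1$, some fixed list of $n^2$ sequences $(\mathcal S_0,\dots,\mathcal S_R)$ contains a successful sequence for every $W$.

Given $\mathcal Q$ and that sequence, record the sampled vertices of $\mathcal Q\setminus\mathcal Z$. Mark the heavy ones, and for each light one list the at most $k_0$ elements of $\mathcal N_i\setminus\mathcal N_i^*$. By (8), there are $O(m/\omega^{23})$ records, each with $e^{O(\omega^{21})}$ possible values. They determine $\mathcal A'$ and $\Pi_R$. By (9), there are at most $n^{b+1}$ ways to specify which blocks lie in the same class. Altogether there are $e^{O(m/\omega^2)}$ possibilities for $\mathcal Q$, $\mathcal A'$ and the restriction of $\equiv$ to $\mathcal A'$.

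*Step 5: the triple.* From these data define $F_0$ as the span of the vectors $\mathbf e_a-\mathbf e_{a'}$ with $a,a'\in\mathcal A'$ and $a\equiv a'$. Let $\mathcal C$ be obtained from $\mathcal Q$ by removing each $i\in\mathcal A'$ for which all but at most $k_0$ elements of $\mathcal N_i$ lie in $\mathcal A'$ and are equivalent to $i$. Property (a) is immediate. A flat vertex of $\mathcal C$ either lies in $\mathcal A\setminus\mathcal A'$ or has $|\mathcal N_i\setminus\mathcal A'|>k_0$. Hence (7) gives $|\mathcal C|\leqslant51m+50\,\omega^4m$.

For (b), apply Lemma 2 to $F+\mathbb C^{\mathcal A'}$, whose dimension is at most $\dim F+q$, and to the union of $\mathcal Q^0$ with the $l$ given vertices. By (6) and (7),

$$\dim F\geqslant|\mathcal Q^0|+l-\frac{50\,\omega^{24}m+k_0m}{d}-q\geqslant|\mathcal Q^0|+l-\beta m.\qquad∎$$

## 3.5. Exchanging Many Rows

The rows indexed by $\mathcal Q$ are now exchanged for $F_0$ and for test vectors. Each heavy row yields a gain of $\omega^{-6}$, and each light row yields the gain in (1).

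**Proposition 2** *The probability that there is a witness $(\lambda,W)$ with $W$ structured is at most $e^{-\omega^{29}}$.*

**Proof:** The matrix $M$ has finitely many outcomes, so only finitely many pairs $(\lambda,W)$ can be witnesses. Let $P(\lambda,W)$ be the probability that a given pair is one. Group the pairs with $W$ structured according to the size $m$, the triple $(\mathcal Q,\mathcal C,F_0)$ of Lemma 5, and the set $\mathcal Q^1\subseteq\mathcal C$. Fix a group, and let $h=|\mathcal Q^1|$.

For each $i\in\mathcal Q^1$, take a sequence of test vectors at $i$, all of them independent. For nonnegative integers $\mathbf a=(a_i)_{i\in\mathcal Q^1}$ with sum at most $h$, let $F_{\mathbf a}$ be spanned by $F_0$ and the first $a_i$ test vectors at each $i$. There are at most $4^h$ choices of $\mathbf a$.

*Step 1: the test vectors.* For each $W$ in the group,

$$\mathbb P\big(\exists\,\mathbf a:\ F_{\mathbf a}\subseteq W,\ \dim F_{\mathbf a}\geqslant|\mathcal Q|-\beta m\big)\geqslant\omega^{6h}\prod_{i\in\mathcal Q^1}\rho_i.\tag{10}$$

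To see this, list $\mathcal Q^1$ as $i_1,\dots,i_h$ in order of nonincreasing $\rho_i$. Starting from $F=F_0$, maintain $F\subseteq W$ and $\dim F\geqslant|\mathcal Q^0|+l-\beta m$ after step $l$. This holds for $l=0$ by Lemma 5.

At step $l$, do nothing if the required inequality already holds. Otherwise Lemma 5(b) provides $i\in\{i_1,\dots,i_l\}$ with $\delta_i(F)>k_0$. Add the next unused test vector at $i$ to $F$. The step succeeds if this vector lies in $W\setminus F$. By Lemma 4, the conditional probability of success is at least $\omega^6\rho_i\geqslant\omega^6\rho_{i_l}$. An idle step succeeds with probability $1\geqslant\omega^6\rho_{i_l}$. Multiplying these bounds gives (10).

*Step 2: certificates.* For $\mathcal I\subseteq\mathcal J$, put

$$U(s)=F_{\mathbf a}+\operatorname{span}\{\mathbf c,\mathbf r_i(s):i\in\mathcal I\}.$$

Say that $(\mathbf a,\mathcal I)$ *certifies* $(\lambda,W)$ if $U(\lambda)=W$, and either $\lambda=\lambda_0$ or $\dim U(s)>\dim W$ for some $s$. In the latter case $\lambda$ is a root of any fixed nonzero minor of maximal order of a matrix whose rows span $U(s)$. Such a minor has degree at most $n$. Thus, in every outcome, a given $(\mathbf a,\mathcal I)$ certifies at most $n+1$ pairs.

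Suppose that $(\lambda,W)$ is a witness and that the event in (10) occurs. At most $n-1-\dim F_{\mathbf a}$ rows suffice to obtain $U(\lambda)=W$. If $\lambda\neq\lambda_0$, then $\mathcal J=\mathcal V$. In this case choose a number $s$, not an eigenvalue of $M$, with $\dim U(s)\geqslant\dim W$; all but finitely many $s$ qualify. If equality holds, add to $\mathcal I$ one index with $\mathbf r_i(s)\notin U(s)$, which leaves $U(\lambda)$ unchanged. So $(\lambda,W)$ is certified by some $(\mathbf a,\mathcal I)$ with

$$|\mathcal I|\leqslant n-|\mathcal Q|+\beta m.\tag{11}$$

In addition, the rows $\mathbf r_i(\lambda)$ with $i\in\mathcal J\setminus\mathcal I$ lie in $W$, and they are independent of the event of certification. By (2) and (10),

$$P(\lambda,W)\,\omega^{6h}\prod_{i\in\mathcal Q^1}\rho_i\leqslant\sum_{\mathbf a,\mathcal I}\mathbb P\big((\mathbf a,\mathcal I)\text{ certifies }(\lambda,W)\big)\prod_{i\in\mathcal J\setminus\mathcal I}\rho_i,\tag{12}$$

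where $\mathcal I$ ranges over the sets satisfying (11).

*Step 3: the discarded rows.* Let $\tau=\gamma^\ell\geqslant e^{-60\omega^6}$, with $\ell$ as in (5). Set $\bar\rho_i=\rho_i$ on $\mathcal Q$, set $\bar\rho_i=\tau$ on the at most $\varepsilon m$ vertices of $\mathcal Q_{\ell+1}\setminus\mathcal Q$, and set $\bar\rho_i=\tau\gamma$ elsewhere. Then $\bar\rho_i\geqslant\max(\rho_i,\tau\gamma)$ for all $i$.

Let $u(\mathcal I)=|\mathcal V\setminus(\mathcal Q\cup\mathcal I)|$. By (11), $|\mathcal I\cap\mathcal Q|\leqslant u+\beta m$. Since $\rho_i\geqslant\tau$ on $\mathcal Q$ and $\mathcal J$ omits at most one vertex,

$$\prod_{i\in\mathcal J\setminus\mathcal I}\rho_i\leqslant\frac1{\tau\gamma}\prod_{i\in\mathcal V\setminus\mathcal I}\bar\rho_i\leqslant\frac{\tau^{-u-\beta m}\,\tau^u\gamma^{u-\varepsilon m}}{\tau\gamma}\prod_{i\in\mathcal Q}\rho_i\leqslant e^{O(m/\omega^2)}\gamma^u\prod_{i\in\mathcal Q}\rho_i.$$

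By (1), the last product is at most $e^{-(m-h)/\omega}\prod_{i\in\mathcal Q^1}\rho_i$. Also,

$$\sum_{\mathcal I}\gamma^{u(\mathcal I)}\leqslant\sum_{u\geqslant0}n^u(n+1)^{u+\beta m}\gamma^u\leqslant e^{O(m/\omega^2)}.$$

*Step 4: summation.* Substitute the bound on the discarded rows into (12) and cancel the product over $\mathcal Q^1$. Then sum over the group, using the fact that each $(\mathbf a,\mathcal I)$ certifies at most $n+1$ pairs. This gives

$$\sum_{(\lambda,W)}P(\lambda,W)\leqslant(5\omega^{-6})^h\,e^{-m/\omega+O(m/\omega^2)}.$$

The sum of $(5\omega^{-6})^h$ over all $\mathcal Q^1\subseteq\mathcal C$ is $(1+5\omega^{-6})^{|\mathcal C|}\leqslant e^{O(m/\omega^2)}$. The number of triples obeys the same bound. The total probability is therefore at most

$$\sum_{\kappa/2\leqslant m\leqslant n}e^{-m/(2\omega)}\leqslant e^{-\omega^{29}}.\qquad∎$$

**Proof of Theorem 1:** The event in the theorem implies that a $\mathcal J$-witness exists for one of $n+1$ sets $\mathcal J$. By Propositions 1 and 2 and the inequality $n\leqslant e^\omega$, its probability is at most

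$$(n+1)\big(2n^4e^{-20\omega}+e^{-\omega^{29}}\big)\leqslant e^{-10\omega}.\qquad∎$$

# IV. ISOLATION OF LINK FAILURES

Because $M_0$ is arbitrary in Theorem 1, it can absorb the links outside the backbone. It can also absorb a limited number of changes made by an adversary who has seen the random failures.

**Theorem 2** *Let $n\geqslant n_0$, let the digraph $\mathcal H$ contain a backbone of degree $d$, and let $\omega=d^{1/32}$. Suppose that the directed backbone links fail independently, with probabilities in $[1/\omega,1-1/\omega]$, and that the other links fail in any manner independent of these. Let $\mathcal G$ be the surviving digraph.*

*With probability at least $1-e^{-\omega}$, the following statements hold for every agent $o$ and every digraph $\mathcal G'$ that differs from $\mathcal G$ in at most $\omega/\ln n$ links, including $\mathcal G'=\mathcal G$.*

*(a) The digraph $\mathcal G'$ is observable from $o$, and $o$ distinguishes it from every other digraph on $\mathcal V$. In particular, every nonempty set of its links is jointly detectable from $o$.*

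*(b) Every nonconstant eigenvector of $\mathcal L(\mathcal G')$ has pairwise distinct entries.*

*(c) The loss of any one link of $\mathcal G'$ changes the response of $o$ for every nonconstant initial state.*

**Proof:** Condition on the links outside the backbone. The matrix $\mathcal L(\mathcal G')-\mathcal L(\mathcal G)$ is a sum of at most $\omega/\ln n$ matrices $\pm\mathbf e_i^T(\mathbf e_i-\mathbf e_j)$. There are at most $(2n^2)^{\omega/\ln n}\leqslant e^{3\omega}$ such sums. For each of them, let $M_0$ be that sum plus the Laplacian of the surviving links outside the backbone. Apply Theorem 1 with each of the $n^2\leqslant e^{2\omega}$ vectors $\mathbf c=\mathbf e_o$ and $\mathbf c=\mathbf e_a-\mathbf e_b$, $a\ne b$. The total exceptional probability is at most $e^{-5\omega}$. Outside this event (b) holds, and (a) follows from Lemma 3, since constant eigenvectors have no zero entry.

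For (c), write $L=\mathcal L(\mathcal G')$. If there were no path from some $j$ to some $i$, then $\mathbf e_j^T$ would be unobservable at $i$. So (a) implies that $\mathcal G'$ is strongly connected, and zero is a simple eigenvalue of $L$. Let $\tilde L$ be the Laplacian after the loss of the link $(a,b)$. The Laplace transform of the change in the response is

$$\big[\mathbf e_o(sI+\tilde L)^{-1}\mathbf e_b^T\big]\,\big[(\mathbf e_b-\mathbf e_a)(sI+L)^{-1}\mathbf x(0)\big].$$

The first factor is nonzero if $b=o$. It is also nonzero whenever there is a path from $b$ to $o$, by [1, Lemma 1], and such a path survives the loss of a link entering $b$. The states for which the second factor vanishes identically form an $L$-invariant subspace. By (b), its only eigenvectors are constant. Since zero is a simple eigenvalue, this subspace is spanned by $\mathbf 1$. ∎

Part (b) establishes, for all links at once, the eigenvector condition by which discernibility is characterized in [3, Proposition 3].

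## 4.1. Networks with a Backbone

The hypothesis on $\mathcal H$ is preserved when links are added. In the next example an undirected edge stands for two opposite links, and $(\ln n)^{32}\leqslant d<n$.

**Example 2** *Each of the following networks contains a backbone of degree $d$.*

*(a) A connected vertex-transitive graph of degree $d$. Its vertex connectivity is at least $2(d+1)/3$ [17, Theorem 3.4.2].*

*(b) The ring in which agent $i$ transmits to $i+1,\dots,i+d$ modulo $n$. After fewer than $d$ vertices are removed, each remaining vertex still transmits to the next remaining one.*

*(c) A network in which agents communicate whenever they are within $3d$ hops in some fixed connected undirected graph. The cube of a connected graph on at least three vertices is Hamiltonian [18], so this network contains the ring in (b).*

*(d) A network in the unit square with communication radius at least $\sqrt5/(2k)$, provided that each cell of the $2k\times2k$ grid contains at least $d$ agents. Ordering the agents along a Hamiltonian cycle of the cells gives the ring in (b).*

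## 4.2. The Role of the Hypotheses

Example 1 shows that a backbone does not suffice without randomness. The exponent $32$ has not been optimized, but the degree must be at least logarithmic. Suppose that $\mathcal H$ is $d$-regular with $1\leqslant d\leqslant\frac12\log_2n$, and that its links fail independently with probability $1/2$. Each vertex independently loses all outgoing links with probability at least $n^{-1/2}$. With probability tending to one, this happens to some $v\ne o$. The links entering $v$ then have no effect on $o$.

The next result shows that large degrees and high connectivity cannot replace the regular backbone.

**Proposition 3** *Let $2\leqslant k\leqslant n^{1/3}$, and let $\mathcal H$ be the complete bipartite digraph, with links in both directions, whose parts $\mathcal X$ and $\mathcal Y$ have sizes $k$ and $n-k$. Its vertex connectivity is $k$. Let the links fail independently with probability $1/2$, and fix an agent $o$. With probability tending to one as $n\to\infty$, a different set of failures produces the same response of $o$ for every initial state.*

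**Proof:** Condition on the links from $\mathcal Y$ to $\mathcal X$. The links from $\mathcal X$ to $\mathcal Y$ have $2^{k(n-k)}$ equally likely configurations. For each configuration, record the in-degrees $d_i$ of all $i\in\mathcal Y$, and the in-neighbors of $o$ if $o\in\mathcal Y$. Record also, for all $a,b\in\mathcal X$ and $0\leqslant r\leqslant k$, the number of paths $a\to i\to b$ with $d_i=r$. The probability that no other configuration has the same record is at most

$$\frac{(k+1)^{n-k}\,2^k\,(n+1)^{k^2(k+1)}}{2^{k(n-k)}}\leqslant2^{-k(n-k)/5+O(k^3\ln n)},$$

which tends to zero.

Consider the vectors $\mathbf z$ that vanish on $\mathcal X\cup\{o\}$ and satisfy $\sum_{i\to b,\ d_i=r}z_i=0$ for all $b\in\mathcal X$ and all $r$. The Laplacian acts on them by $z_i\mapsto d_iz_i$, so they form an invariant subspace, which is unobservable at $o$. If two configurations have the same record, then every column of the difference of their Laplacians lies in this subspace. Lemma 3 completes the proof. ∎

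## 4.3. An Isolation Procedure

If two digraphs are distinguishable from $o$, then the initial states that give equal responses form a proper subspace [1, Theorem 2]. There are finitely many digraphs on $\mathcal V$. Hence, on the event of Theorem 2, one trajectory of one agent determines all failures for almost every known initial state.

If the initial state can be chosen, the reconstruction is explicit. Let $B=3(2n)^n$ and $\mathbf x(0)=(1,B,\dots,B^{n-1})^T$.

**Procedure 1** Determine the Set of Failed Links

**Input:** $\mathcal H$ and the exact derivatives $x_o^{(k)}(0)$ for $0\leqslant k\leqslant n$

1. For each $k$, expand $(-1)^kx_o^{(k)}(0)$ in base $B$ with digits in $(-B/2,B/2)$. Let $\mathbf w_k$ be the row of its $n$ digits, least significant first.
2. Solve $\mathbf w_kL=\mathbf w_{k+1}$, $0\leqslant k<n$, for the matrix $L$.

**Output:** the links $(j,i)$ of $\mathcal H$ with $[L]_{ij}=0$

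The entries of $\mathbf e_o\mathcal L(\mathcal G)^k$ are integers of absolute value at most $(2n)^k<B/2$, so this row equals $\mathbf w_k$. If $\mathcal G$ is observable from $o$, then $\mathbf w_0,\dots,\mathbf w_{n-1}$ are independent, and the unique solution is $L=\mathcal L(\mathcal G)$. All input numbers have $O(n^2\ln n)$ bits, so the procedure runs in polynomial time. It assumes exact data, and no claim is made about measurement noise.

# V. CONCLUSIONS

In a large network with a well-connected regular backbone of degree at least $(\ln n)^{32}$, independent failures of the directed backbone links, at the rates specified in Theorem 2, remove all hidden modes with high probability. Any single agent can then isolate every failure from exact measurements and a known generic initial state, even when a constant fraction of the links is lost. The underlying random matrix theorem allows an arbitrary deterministic part and an arbitrary nonzero linear output. Three questions are not settled here: whether a backbone of degree $O(\ln n)$ suffices, whether the conclusion holds when the two directions of a link fail together, and how much measurement noise can be tolerated.
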